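# Beyond the 1/ε Barrier of Frequent Directions: One-Pass Low-Rank Approximation with Polylogarithmic Oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequent Directions reads the rows of an $n\times d$ matrix once and finds a subspace whose squared error is within $1+\varepsilon$ of the best rank-$k$ error. It stores $O(k/\varepsilon)$ vectors, and the factor $1/\varepsilon$ is necessary if the subspace must have dimension exactly $k$. We show that this barrier disappears when the subspace may be slightly larger. Our algorithm, c-FD, makes one pass over rows in arbitrary order and attains the same error while storing and returning only $O((k+\log\log(1/\varepsilon))\log^2(1/\varepsilon))$ vectors. No assumption is made on the spectrum. In particular, one pass and $O((k+\log\log d)\log^2 d)$ vectors give an error no larger than that of the exact rank-$k$ truncated SVD. We also prove that polylogarithmic oversampling is necessary, up to the exponent: with any constant oversampling, the space remains polynomial in $1/\varepsilon$.

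**Index Terms.** Low-rank approximation, Frequent Directions, randomized sketching, Oja's iteration, streaming lower bounds.

## I. Introduction

Low-rank approximation replaces a data matrix $A\in\mathbb R^{n\times d}$ by its projection onto a small subspace. The benchmark is the error $\|A-A_k\|_F^2$ of the truncated singular value decomposition (SVD). When the rows arrive in a stream and cannot be kept, one maintains a short sketch $B$ and uses its row space instead.

Random projection [5], [6] and the deterministic Frequent Directions (FD) algorithm [2], [3] are the standard ways to build such a sketch. With $\ell$ stored rows, both exceed the benchmark by a fraction of order $k/\ell$. Every further digit of accuracy therefore costs ten times more memory. This matters most when the singular values decay slowly, because a small fraction of the tail can then outweigh the whole leading part of $A$.

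Block Krylov Iteration [8] is more accurate, but it reads $A$ many times. Wang, Yi, Liao and Wang [1] sought its accuracy in a stream by running it on each batch of rows before applying FD. Their bound contains a quantity that decays exponentially in the Krylov depth. However, it keeps the term $\frac{\ell+k}{\ell-k}\|A-A_k\|_F^2$, as well as a term that grows with the number of batches. This leaves a basic question: *can the excess error of a one-pass sketch decay faster than every power of its size?*

If the sketch must finally be truncated to rank $k$, Woodruff's lower bound of $\Omega(dk/\varepsilon)$ bits [4] says that it cannot. We show that it can if the whole sketch is used. The idea is that the stream can hide a leading direction only behind many other directions of comparable weight. An algorithm that misses the former can collect enough of the latter to make up the loss. Our contributions are the following.

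1. We give a one-pass algorithm, c-FD, with $O(d\ell)$ space and $O(d\ell)$ amortized time per row, as for FD. It keeps the covariance guarantee of FD, and it reaches the error $(1+\varepsilon)\|A-A_k\|_F^2$ with $\ell=O((k+\log\log(1/\varepsilon))\log^2(1/\varepsilon))$ (Theorem 1).
2. We deduce that $dk\,\mathrm{polylog}(d)$ space suffices to match the truncated SVD, that is, to take $\varepsilon=0$ (Corollary 2).
3. We prove that output dimension $\beta k$ requires about $dk\,\varepsilon^{-\Omega(1/\beta)}$ bits for sketches of our kind, and about $dk\,\varepsilon^{-\Omega(1/\beta^2)}$ bits for arbitrary subspaces (Theorem 2).

**Notations.** We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. The $i$-th singular value is $\sigma_i$, taken to be zero beyond the rank. The best rank-$k$ approximation of $A$ is $A_k$, and $\mathrm{top}_k(A)=\|A_k\|_F^2$. A *$k$-frame* is a real matrix with $k$ orthonormal columns, so $\mathrm{top}_k(A)$ is the maximum of $\|AV\|_F^2$ over $k$-frames $V$. The orthogonal projector onto the row space of $B$ is $P_B$. Logarithms are natural. The stream is arbitrary, but it is fixed before the algorithm draws its random choices. As in [1], [3], upper bounds count real numbers stored and operations in exact arithmetic.

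## II. Related Work

### A. Randomized Sketching Techniques

For a Gaussian sketch $B=\Omega A$ with $\ell$ rows, the expected value of $\|A-AP_B\|_F^2$ is at most $(1+\frac{k}{\ell-k-1})\|A-A_k\|_F^2$ [5]. The streaming Nyström method has the same factor for approximating $A^TA$ in nuclear norm [7].

We use CountSketch [6] as an auxiliary tool. A CountSketch matrix $S\in\mathbb R^{d\times D}$ has, independently in each row, one random sign in a uniformly random column. For fixed $x,y$,

$$\mathbb E\,x^TSS^Ty=x^Ty,\qquad \mathrm{Var}(x^TSS^Ty)\le \frac2D\|x\|^2\|y\|^2. \tag{1}$$

### B. Frequ Directions

For every $j<\ell$, FD guarantees [3]

$$0\preceq A^TA-B^TB\preceq \frac{\|A-A_j\|_F^2}{\ell-j}\,I. \tag{2}$$

This spectral error is essentially optimal for the space used [3]. Later variants improve the constant [9] or the running time [1], [10], [11]. They do not improve the rate in $\ell$.

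Algorithm 1 is the usual buffered FD, written so that the part it removes is forwarded as a new stream.

> **Algorithm 1: FD with a residual stream**
>
> 1. Append each incoming row to a buffer $B_0$.
> 2. When $B_0$ has $2\ell$ rows, compute its SVD $U\Sigma V^T$ and put $\delta=\sigma_\ell^2$. Replace $B_0$ by the nonzero rows of $\sqrt{\max(\Sigma^2-\delta I,0)}\,V^T$. Forward the rows of $\sqrt{\min(\Sigma^2,\delta I)}\,V^T$.

### C. Block Krylov and Oja's Iteration

Block Krylov Iteration applies polynomials in $A^TA$ to a random matrix, using $O(\varepsilon^{-1/2}\log d)$ passes [8]. Its one-pass relative is Oja's iteration $x\leftarrow(I+\eta aa^T)x$.

Price and Xun [12] showed that Oja's iteration finds the top singular vector of an arbitrary stream in nearly linear space when $\sigma_1^2/\sigma_2^2\ge C\log n\log d$. Kacham and Woodruff [13] relaxed the condition to $C\log^2d$. We borrow from [12] the use of the Cauchy–Schwarz inequality to relate the growth of the iterate to the mass of the data.

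Buzaglo, Garber, Hazan and Shamir [14] obtained nearly optimal regret for online PCA with a random step size. Their analysis extends the potential to complex step sizes and applies Jensen's formula. We take from them the idea of studying growth as a function of a complex step size. Our algorithm actually runs with complex step sizes, and we estimate the area of the good ones by an argument of Domar [15]. None of [12]–[14] gives a relative Frobenius-error guarantee.

## III. The Proposed Algorithm

c-FD runs FD and then recovers mass from the rows that FD removes. These rows pass through a chain of small units called *probes*. Each probe *collects* some rows and *forwards* the others. It combines rows only by orthogonal transformations, so the Gram matrices of its two outputs add up to that of its input.

Fix an integer $\Lambda\ge3$ and a rank $k\ge\log\Lambda$. Put

$$c_0=10^{-4},\quad c_1=\frac{c_0^2}{2},\quad g=\Big\lceil\frac{2k}{c_1}\Big\rceil,\quad N=\Big\lceil\frac{2g\Lambda}{c_1}\Big\rceil,\quad \ell=C_0k\Lambda^2.$$

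Here $C_0$ is an absolute integer constant, large enough that

$$\ell\ge 3g\Lambda^2+k+3kN\Lambda^3/\ell. \tag{3}$$

Such a constant exists because $g=O(k)$ and $N=O(k\Lambda)$.

A probe acts on real rows in $\mathbb R^D$. It updates a complex vector by $x\leftarrow e^{zaa^T}x$. Each time the norm of $x$ has doubled, it closes an *epoch* and collects the combinations of rows that caused the growth. Step 2(e) is the orthogonal update of recursive least squares [16].

> **Algorithm 2: Probe$(\mu)$**
>
> 1. Draw $w$ uniformly from the half-disc $\mathbb D_+=\{|w|<1,\ \mathrm{Re}\,w>0\}$ and put $z=\Lambda w/(c_0\mu)$. Draw $x$ uniformly from $\{\pm D^{-1/2}\}^D$. Set $Y=0^{2\times2}$ and $G=0^{2\times D}$.
> 2. For each nonzero incoming row $a^T$:
>    - (a) If $\Lambda^2$ epochs have been closed, forward the row and skip (b)–(e).
>    - (b) Put $y=(e^{z\|a\|^2}-1)\,a^Tx/\|a\|^2$ and $x\leftarrow x+ya$.
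>    - (c) Append the row $[\,\mathrm{Re}\,y,\ \mathrm{Im}\,y\mid a^T\,]$ to $[\,Y\mid G\,]$.
>    - (d) If $\|x\|\ge2$, close the epoch: collect the three rows of $G$, reset $Y$ and $G$ as in step 1, and normalize $x$.
>    - (e) Otherwise multiply $[\,Y\mid G\,]$ on the left by a $3\times3$ orthogonal matrix that makes the third row of $Y$ zero. Remove the third row and forward its $G$ part.
> 3. At the end of the stream, collect the two rows of $G$ if an epoch is still open.

A probe collects at most $3\Lambda^2$ rows. The cascade arranges independent probes in levels of decreasing scale. It compresses everything they collect by repeated SVD truncation, without shrinkage.

> **Algorithm 3: Cascade$(F)$, for a stream of squared Frobenius norm at most $F$**
>
> 1. For $j=1,\dots,\Lambda$, let level $j$ consist of $N$ independent copies of Probe$(\mu_j)$, where $\mu_j=2^{-j}F/k$.
> 2. Connect all probes in series, level 1 first. Each reads the rows forwarded by its predecessor. Discard the rows forwarded by the last probe.
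> 3. Append every collected row to one common buffer. Whenever the buffer has $2\ell$ rows, multiply it on the left by $U_\ell^T$, where $U_\ell$ holds its top $\ell$ left singular vectors.
> 4. Return the buffer.

The full algorithm uses CountSketch to keep $d$ out of the logarithms, and overlapping guesses to avoid knowing $F$.

> **Algorithm 4: c-FD**
>
> 1. Run Algorithm 1 on $A$. Let $B_0$ be its final buffer and $R$ the stream it forwards.
> 2. Put $D=\min(d,k2^\Lambda)$. Let $S=I$ if $D=d$, and let $S\in\mathbb R^{d\times D}$ be a CountSketch matrix otherwise.
> 3. Put $K=2^{\Lambda/2}$, and let $f$ be the running sum of the squared row norms of $RS$. For each $p\in\mathbb Z$, feed an independent copy of Cascade$(K^p)$ with those rows of $RS$ after whose arrival $K^{p-2}<f\le K^p$. Delete the copy once $f>K^p$. At most two copies exist at any time.
> 4. Inside the cascades, let every row $a^TS$ carry its original row $a^T$. Base all decisions on the former, and apply all row operations to both.
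> 5. At the end, take the copy with $K^{p-1}<f\le K^p$. Let $B_1$ consist of the carried rows in its buffer, or be empty if $f=0$. Return $B=[B_0;B_1]$.

## IV. Error Bounds

We first state five lemmas. All proofs are in the Appendix. The first lemma is the standard FD calculation.

**Lemma 1.** *Algorithm 1 satisfies $A^TA=B_0^TB_0+R^TR$. For every $j<\ell$,*

$$\|R\|_2^2\le\frac{\|A-A_j\|_F^2}{\ell-j},\qquad \|R\|_F^2\le\frac{\ell}{\ell-j}\|A-A_j\|_F^2 .$$

An additive error $\varepsilon\|R\|_F^2$ on the residual stream is thus a relative error for $A$. The next lemma will supply a set of step sizes for which the iterate of a probe grows.

**Lemma 2 (Area of the growth set).** *Let $h$ be continuous and subharmonic on $\mathbb C$. Suppose that $0\le h(w)\le e^\Lambda\max(\mathrm{Re}\,w,0)$ for all $w$, and that $\liminf_{t\downarrow0}h(t)/t\ge1$. For $w$ uniform in $\mathbb D_+$, with probability at least $6c_0/\Lambda$,*

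$$\mathrm{Re}\,w\ge c_0/\Lambda\qquad\text{and}\qquad h(w)\,\mathrm{Re}\,w\ge c_0 .$$

**Lemma 3 (One probe).** *Let $k\le D\le k2^\Lambda$. Suppose that the input $R$ of Probe$(\mu)$ satisfies $\mathrm{top}_k(R)\ge k\mu$ and $\|R\|_F^2\le e^\Lambda k\mu$. With probability at least $c_1/\Lambda$, the collected rows have total squared norm at least $c_1\mu$.*

The collected rows need not lie near the leading singular vectors of $R$. Only their mass is guaranteed. The next lemma shows that such mass survives the truncations in Algorithm 3.

**Lemma 4 (Truncation pays for its own error).** *Let rows enter the buffer of Algorithm 3 in any order, causing $s$ truncations. Divide these rows arbitrarily into matrices $Z$ and $Z'$, where $Z'$ has $m$ rows. If $\ell\ge m+(s+1)k$, then for every $k$-frame $V$ the final buffer $B$ satisfies*

$$\|B\|_F^2\ge\|ZV\|_F^2+\|Z'\|_F^2 .$$

**Lemma 5 (The cascade).** *Let $k\le D\le k2^\Lambda$ and $\|R\|_F^2\le F$. With probability at least $0.999$, the output $B$ of Cascade$(F)$ on $R$ satisfies*

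$$\|B\|_F^2\ge \mathrm{top}_k(R)-2^{-\Lambda}F .$$

### A. Error Bounds for c-FD

**Theorem 1 (Covariance error of c-FD).** *Let $k\ge1$ and $0<\varepsilon<1$. There is an integer $\Lambda=O(\log(2/\varepsilon))$ for which Algorithm 4, run with rank $\max(k,\lceil\log\Lambda\rceil)$, has*

$$\ell=O\Big(\big(k+\log\log\tfrac4\varepsilon\big)\log^2\tfrac2\varepsilon\Big)$$

*and the following properties. On every $A\in\mathbb R^{n\times d}$, it makes one pass, stores $O(d\ell)$ numbers, and returns a matrix $B$ with at most $4\ell$ rows. The output always satisfies (2) for all $j<\ell$. With probability at least $0.99$,*

$$\|A^TA-B^TB\|_*=\|A\|_F^2-\|B\|_F^2\le(1+\varepsilon)\|A-A_k\|_F^2. \tag{4}$$

Since $A^TA-B^TB\succeq0$ and $B(I-P_B)=0$,

$$\|A-AP_B\|_F^2=\mathrm{tr}\big((I-P_B)(A^TA-B^TB)\big)\le\|A^TA-B^TB\|_* .$$

This gives the projection error.

**Corollary 1 (Projection error of c-FD).** *In the setting of Theorem 1, with probability at least $0.99$,*

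$$\|A-AP_B\|_F^2\le(1+\varepsilon)\|A-A_k\|_F^2 .$$

Because $\varepsilon$ now enters only through logarithms, it can be removed. Suppose $2k\le d$. Then

$$\|A-A_k\|_F^2-\|A-A_{2k}\|_F^2\ge k\sigma_{2k}^2\ge\frac kd\|A-A_{2k}\|_F^2 .$$

Applying Theorem 1 with rank $2k$ and $\varepsilon=k/d$ yields the following.

**Corollary 2 (Matching the truncated SVD).** *Let $2k\le d$. One pass and $O(d\ell)$ space, with $\ell=O((k+\log\log(2d))\log^2(d/k))$, suffice to compute a matrix $B$ with at most $4\ell$ rows such that, with probability at least $0.99$,*

$$\|A-AP_B\|_F^2\le\|A^TA-B^TB\|_*\le\|A-A_k\|_F^2 .$$

**Remark 1.** The left side of (4) can be computed in the stream, so each run certifies its own error. To reduce the failure probability to $\delta$, run $O(\log(1/\delta))$ independent copies and keep the sketch of largest Frobenius norm.

### B. Lower Bounds on the Oversampling

The next theorem shows that no constant oversampling gives polylogarithmic dependence on $1/\varepsilon$.

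**Theorem 2.** *There is an absolute integer constant $C$ with the following property. Let $k,\beta\ge1$ be integers. Consider a randomized one-pass algorithm that keeps at most $b$ bits between consecutive rows. Suppose that it solves one of the following problems with probability at least $2/3$ on every input.*

*(i) Return a matrix $B$ with at most $\beta k$ rows that satisfies $B^TB\preceq A^TA$ and (4).*

*(ii) Return an orthogonal projector $P$ of rank at most $\beta k$ with $\|A-AP\|_F^2\le(1+\varepsilon)\|A-A_k\|_F^2$.*

*Put $T=C\beta$ in case (i) and $T=C\beta^2$ in case (ii). If $0<\varepsilon\le2^{-T}$ and $d\ge C\beta Tk/\varepsilon$, then*

$$b\ge\frac{dk}{CT}\,\varepsilon^{-1/T}.$$

Hence, for large $d$, an algorithm with $dk\,\mathrm{polylog}(1/\varepsilon)$ bits needs

$$\beta=\Omega\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)$$

in case (i), and the square root of this in case (ii). Theorem 1 achieves $\beta=O(\log^2(1/\varepsilon))$ when $k\ge\log\log(1/\varepsilon)$.

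### C. Comparison with Existing Algorithms

Table I lists the resources needed for squared projection error $(1+\varepsilon)\|A-A_k\|_F^2$. Constants are omitted, and the $\log\log$ terms are absorbed into $k$.

**TABLE I**

| Algorithm | Passes | Stored vectors | Output dimension |
|---|---|---|---|
| Gaussian sketch [5] | 1 | $k/\varepsilon$ | $k/\varepsilon$ |
| FD [3] | 1 | $k/\varepsilon$ | $k$ |
| Block Krylov [8] | $\varepsilon^{-1/2}\log d$ | $k\varepsilon^{-1/2}\log d$ | $k$ |
| c-FD | 1 | $k\log^2(1/\varepsilon)$ | $k\log^2(1/\varepsilon)$ |
| c-FD, $\varepsilon=0$ | 1 | $k\log^2(d/k)$ | $k\log^2(d/k)$ |

The improvement does not come merely from using the whole sketch. Feed Algorithm 1 with blocks of $2\ell$ orthonormal rows, where $k$ rows are common to all blocks and the others are orthogonal to everything seen before. The buffer is emptied after each block, and the error ratio is $1+k/(2\ell-k)$.

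Linear sketches cannot provide the matrix of Corollary 2 either. For $k=1$, that matrix satisfies $\|A\|_2^2/(4\ell)\le\|B\|_2^2\le\|A\|_2^2$. A linear sketch that estimates the spectral norm of a $d\times d$ matrix this well has dimension $\Omega(d^2/\ell^2)$ [17].

### D. Complexity Analysis

Algorithm 1 takes $O(d\ell)$ amortized time per row and forwards $O(n)$ rows. A cascade has $N\Lambda=O(\ell)$ probes. Each probe stores $O(d)$ numbers, and spends $O(d)$ operations and one scalar exponential per row.

A row entering the cascade closes at most one epoch, because a probe forwards nothing when it closes an epoch. The buffer therefore receives $O(n+\ell)$ rows, each at amortized cost $O(d\ell)$. In total, c-FD uses $O(d\ell)$ space and $O((n+\ell)d\ell)$ time.

## V. Conclusion

The factor $1/\varepsilon$ in streaming low-rank approximation is the price of returning very few directions. With polylogarithmic oversampling, one pass achieves polylogarithmic dependence on $1/\varepsilon$ and can match the error of the truncated SVD. With constant oversampling, polynomial dependence on $1/\varepsilon$ remains.

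Our bounds do not determine the optimal power of the logarithm. The constants in the analysis are very large, and we have not studied rounding errors or run experiments. It is also open whether a deterministic algorithm can achieve Theorem 1.

## Appendix: Proofs

### Proof of Lemma 1

Each shrinkage splits the Gram matrix of the buffer into the retained part and the forwarded part. This gives the identity.

A forwarded block $E$ has $\|E\|_2^2=\delta$ and $\|E\|_F^2\ge\ell\delta$. Let $\Pi$ project onto the row space of $A_j$. Then

$$\|E(I-\Pi)\|_F^2\ge\|E\|_F^2-j\delta\ge(1-j/\ell)\|E\|_F^2\ge(\ell-j)\|E\|_2^2 .$$

Sum over all blocks and use $\|R(I-\Pi)\|_F^2\le\|A(I-\Pi)\|_F^2=\|A-A_j\|_F^2$. ∎

### Proof of Lemma 2

Let $h_*=\max_{|w|\le1/2}h(w)$. On the right half-disc of radius $1/2$, the function $\frac{4h_*}{\pi}\,\mathrm{Re}\arctan(2w)$ is nonnegative and harmonic. Its boundary values are $0$ on the diameter and $h_*$ on the open arc. By the maximum principle, it dominates $h$. Comparing slopes at the origin gives $8h_*/\pi\ge1$. Hence some $w_0$ with $|w_0|\le1/2$ has $h(w_0)\ge1/4$.

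We now follow Domar's argument [15]. Write $|E|$ for the area of $E$, and define

$$E_j=\{w:\ |w|<1,\ 2^{j-3}\le h(w)<2^{j-1}\},\qquad 0\le j<5\Lambda .$$

Suppose that $h(w_j)\ge2^{j-2}$, and that the disc of radius $\rho_j>2\sqrt{|E_j|}$ about $w_j$ lies in the unit disc. Then this disc contains a point $w_{j+1}$ with $h(w_{j+1})\ge2^{j-1}$. Otherwise the mean of $h$ over the disc would be at most

$$2^{j-3}+2^{j-1}\frac{|E_j|}{\pi\rho_j^2}<2^{j-2},$$

contrary to subharmonicity.

If $\sum_j\sqrt{|E_j|}<1/4$, the radii can be chosen with sum less than $1/2$. The construction then reaches a point of the unit disc at which $h\ge2^{5\Lambda-2}>e^\Lambda$, which is impossible. Therefore

$$\sum_j\sqrt{|E_j|}\ge\frac14 .$$

Let $\mathcal G=\{w\in\mathbb D_+:\ h(w)\,\mathrm{Re}\,w\ge c_0\}$. Points of $E_j\setminus\mathcal G$ satisfy $0<\mathrm{Re}\,w<8c_02^{-j}$, so $|E_j\setminus\mathcal G|\le16c_02^{-j}$. Every point lies in at most two of the sets $E_j$. By Cauchy–Schwarz,

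$$\frac14\le\sum_{j\ge0}4\sqrt{c_0}\,2^{-j/2}+\sqrt{10\Lambda|\mathcal G|}\le0.14+\sqrt{10\Lambda|\mathcal G|}.$$

Thus $|\mathcal G|\ge12c_0/\Lambda$. The part of $\mathbb D_+$ with $\mathrm{Re}\,w<c_0/\Lambda$ has area at most $2c_0/\Lambda$. Removing it and dividing by $|\mathbb D_+|=\pi/2$ proves the lemma. ∎

### Proof of Lemma 3

Let $a_1,\dots,a_n$ be the nonzero rows of $R$, and let $V$ be a $k$-frame with $\|RV\|_F^2\ge k\mu$. Put $r=\Lambda/(c_0\mu)$, so that the probe uses $z=rw$.

*Step 1: the iterate grows.* Define

$$M(z)=e^{za_na_n^T}\cdots e^{za_1a_1^T},\qquad u(z)=\frac1{2k}\log\det\big(V^TM(z)^*M(z)V\big).$$

By the Cauchy–Binet formula, $ku(z)$ is the logarithm of the norm of the vector of $k\times k$ minors of $M(z)V$. This vector is entire and never zero, so $u$ is smooth and subharmonic.

The factor $e^{zaa^T}$ has one singular value $e^{\|a\|^2\mathrm{Re}\,z}$, and all its other singular values equal $1$. Hence $u\le0$ when $\mathrm{Re}\,z\le0$, and

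$$0\le u(z)\le\mathrm{Re}\,z\,\|R\|_F^2/k\qquad\text{when }\mathrm{Re}\,z\ge0 .$$

Also $M(t)=I+tR^TR+O(t^2)$, so $u(t)=t\|RV\|_F^2/k+O(t^2)$ for real $t\to0$.

It follows that $h(w)=\max(u(rw),0)/(r\mu)$ satisfies the hypotheses of Lemma 2. With probability at least $6c_0/\Lambda$,

$$\mathrm{Re}\,w\ge c_0/\Lambda\qquad\text{and}\qquad u(z)\ge\Lambda/\mathrm{Re}\,w. \tag{5}$$

Fix such a $w$, and let $x_0$ be the starting vector. The variable $\xi=\|M(z)x_0\|^2$ is a positive semidefinite quadratic form in independent signs, so $\mathbb E\xi^2\le3(\mathbb E\xi)^2$. By the inequality of arithmetic and geometric means,

$$\mathbb E\xi=\frac{\|M(z)\|_F^2}{D}\ge\frac{\|M(z)V\|_F^2}{D}\ge\frac kD\,e^{2u(z)} .$$

The Paley–Zygmund inequality gives $\xi\ge\mathbb E\xi/2$ with probability at least $1/12$. Since $2D/k\le2^{\Lambda+1}\le e^\Lambda$, this implies

$$\log\|M(z)x_0\|\ge u(z)-\frac\Lambda2\ge\frac{\Lambda}{2\,\mathrm{Re}\,w}. \tag{6}$$

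Thus (5) and (6) hold together with probability at least $c_0/(2\Lambda)\ge c_1/\Lambda$.

*Step 2: growth produces collected mass.* Put

$$\kappa=\frac{\mathrm{Re}\,z}{|z|^2}\ge\frac{c_0\mu\,\mathrm{Re}\,w}{\Lambda}.$$

Consider one update $x'=x+ya=e^{zaa^T}x$, and write $\alpha=\|a\|^2$. Then

$$\|x'\|^2-\|x\|^2=\frac{e^{2\alpha\,\mathrm{Re}\,z}-1}{\alpha}\,|a^Tx|^2 .$$

By Cauchy–Schwarz,

$$|e^{z\alpha}-1|^2=\Big|z\int_0^\alpha e^{zt}\,dt\Big|^2\le\frac{\alpha}{2\kappa}\big(e^{2\alpha\,\mathrm{Re}\,z}-1\big).$$

Together these give $|y|^2\le(\|x'\|^2-\|x\|^2)/(2\kappa)$.

Now consider a closed epoch, during which $\|x\|$ rises from $1$ to some $\nu\ge2$. Step 2(e) preserves both $G^TY$ and $Y^TY$. When the epoch closes, we therefore have

$$x_{\rm end}-x_{\rm start}=G^TY\begin{pmatrix}1\\ \mathrm i\end{pmatrix},\qquad \Big\|Y\begin{pmatrix}1\\ \mathrm i\end{pmatrix}\Big\|^2=\sum|y|^2\le\frac{\nu^2-1}{2\kappa},$$

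where the sum is over the epoch. Since $\|x_{\rm end}-x_{\rm start}\|\ge\nu-1$,

$$\|G\|_F^2\ge2\kappa\,\frac{\nu-1}{\nu+1}\ge\frac{2\kappa}{3}. \tag{7}$$

The row $a$ that closes the epoch is itself a row of $G$, and $\nu\le2e^{\|a\|^2\mathrm{Re}\,z}$. Using $\kappa\,\mathrm{Re}\,z\le1$ and (7),

$$\kappa\log\nu\le\kappa\log2+\|a\|^2\le3\|G\|_F^2. \tag{8}$$

*Step 3: conclusion.* Assume (5) and (6). If the probe closes $\Lambda^2$ epochs, then by (5) and (7) the collected mass is at least $\frac23\kappa\Lambda^2\ge\frac23c_0^2\mu$.

Otherwise the probe updates $x$ on every row, and its final iterate has norm less than $2$. By (6) and $\Lambda\ge3$, the closed epochs satisfy

$$\sum\log\nu\ge\frac{\Lambda}{2\,\mathrm{Re}\,w}-\log2\ge\frac{\Lambda}{4\,\mathrm{Re}\,w}.$$

By (8), the collected mass is at least $c_0\mu/12$. In both cases it is at least $c_1\mu$. ∎

### Proof of Lemma 4

For $0\le t\le m$, let $\Psi_t(B)$ be the maximum of $\|B\Pi\|_F^2$ over orthogonal projectors $\Pi$ of rank at most $k+t$ whose range contains the columns of $V$. We track $\Psi_t$ of the buffer, where $t$ is the number of rows of $Z'$ received so far.

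A row $a^T$ of $Z$ increases this quantity by at least $\|a^TV\|^2$. A row $a^T$ of $Z'$ increases it by at least $\|a\|^2$, because $t$ increases and $a$ can be added to the range of $\Pi$.

Consider a truncation from $B$ to $\widehat B$, and let $\sigma=\sigma_\ell(B)=\sigma_\ell(\widehat B)$. We claim that

$$\Psi_t(B)\le\Psi_t(\widehat B)+k\sigma^2. \tag{9}$$

If $\sigma=0$, the Gram matrix does not change. Otherwise $P=P_{\widehat B}$ has rank $\ell$. Put $H=\widehat B^T\widehat B-\sigma^2P$. Then $H\succeq0$ and $B^TB\preceq H+\sigma^2I$.

Let $\mathcal W$ be the sum of the ranges of $P$ and $V$, and let $P_{\mathcal W}$ be its projector. Take $\Pi$ attaining $\Psi_t(B)$. Project its range onto $\mathcal W$, and enlarge the image inside $\mathcal W$ to dimension exactly $k+t$. This is possible because $k+t\le\ell$. The resulting projector $\Pi'$ is admissible for $\Psi_t$, and $P_{\mathcal W}\Pi P_{\mathcal W}\preceq\Pi'$. Since $H$ is supported on $\mathcal W$,

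$$\|B\Pi\|_F^2\le\mathrm{tr}(\Pi'H)+(k+t)\sigma^2=\|\widehat B\Pi'\|_F^2+\sigma^2\,\mathrm{tr}\big(\Pi'(I-P)\big).$$

The last trace is at most $\mathrm{tr}(P_{\mathcal W}-P)\le k$. This proves (9).

The $\ell$-th singular value of the buffer never decreases. Let $\sigma_*$ be its final value. By (9), the final buffer satisfies

$$\Psi_m(B)\ge\|ZV\|_F^2+\|Z'\|_F^2-sk\sigma_*^2 .$$

On the other hand,

$$\|B\|_F^2\ge\mathrm{top}_{k+m}(B)+(\ell-k-m)\sigma_*^2\ge\Psi_m(B)+sk\sigma_*^2 .$$

The two inequalities give the lemma. ∎

### Proof of Lemma 5

Fix a $k$-frame $V$ with $\|RV\|_F^2=\mathrm{top}_k(R)$. For a stream $R'$, call $\|R'V\|_F^2$ its *signal*. Every probe splits the Gram matrix of its input. Hence the signal and the Frobenius norm do not increase along the chain. In particular, every input at level $j$ has squared Frobenius norm at most $F\le e^\Lambda k\mu_j$.

Call a probe at level $j$ *good* if its input has signal less than $k\mu_j$, or if it collects mass at least $c_1\mu_j$. The input of a probe depends only on the random choices of earlier probes. By Lemma 3, given those choices, the probe is good with probability at least $c_1/\Lambda$.

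The number of good probes in a level therefore dominates a binomial variable with mean at least $2g$. By the Chernoff bound, it is less than $g$ with probability at most

$$e^{-g/4}\le e^{-8k}\le0.001/\Lambda,$$

where we used $k\ge\max(1,\log\Lambda)$. So with probability at least $0.999$, every level has at least $g$ good probes. Assume this.

Let $\tau_j$ be the signal leaving level $j$, and put $\tau_0=\mathrm{top}_k(R)\le F$. We divide the collected rows into $Z$ and $Z'$ as follows.

*Case 1: $\tau_\Lambda\le2^{-\Lambda}F$.* Put all collected rows in $Z$. Then $\|ZV\|_F^2=\tau_0-\tau_\Lambda\ge\tau_0-2^{-\Lambda}F$.

*Case 2: $\tau_\Lambda>2^{-\Lambda}F$.* Let $j\ge1$ be the first index with $\tau_j>2^{-j}F=k\mu_j$. Then $\tau_{j-1}\le2k\mu_j$, and every probe at level $j$ has input signal greater than $k\mu_j$. Choose $g$ good probes at this level. Put their collected rows in $Z'$ and all other collected rows in $Z$. Then

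$$\|Z'\|_F^2\ge gc_1\mu_j\ge2k\mu_j\ge\tau_{j-1},\qquad\|ZV\|_F^2\ge\tau_0-\tau_{j-1}.$$

In both cases $\|ZV\|_F^2+\|Z'\|_F^2\ge\tau_0-2^{-\Lambda}F$, and $Z'$ has at most $3g\Lambda^2$ rows. At most $3N\Lambda^3$ rows are collected altogether, so there are at most $3N\Lambda^3/\ell$ truncations. By (3), Lemma 4 applies and completes the proof. ∎

### Proof of Theorem 1

Increasing $k$ only strengthens (4), so assume $k\ge\log\Lambda$. If $d<\ell$, Algorithm 1 loses nothing and the theorem is immediate. So assume $d\ge\ell$, which gives $D\ge k$.

A cascade only adds zero rows, mixes rows orthogonally, and deletes rows. Hence $B_1=QR$ for a matrix $Q$ with at most $2\ell$ rows and $\|Q\|_2\le1$. The sketched part of the same buffer is $QRS$. Therefore

$$0\preceq A^TA-B^TB=R^T(I-Q^TQ)R\preceq R^TR .$$

This gives the equality in (4) and, with Lemma 1, the bound (2).

Put $\Delta=RSS^TR^T-RR^T$. By (1), $\mathbb E\|\Delta\|_F^2\le2\|R\|_F^4/(k2^\Lambda)$ and $\mathbb E\|RS\|_F^2=\|R\|_F^2$. Both statements are trivial if $S=I$. By Markov's inequality, with probability at least $0.998$,

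$$\|\Delta\|_F\le\frac{45\|R\|_F^2}{\sqrt{k2^\Lambda}},\qquad\|RS\|_F^2\le1000\|R\|_F^2. \tag{10}$$

Fix such an $S$. This determines the selected copy $p$ and its input. That copy misses a prefix of $RS$ of mass at most $K^{p-2}$, and its additive error in Lemma 5 is $2^{-\Lambda}K^p=K^{p-2}$. Moreover $K^{p-2}\le\|RS\|_F^2/K$. With probability at least $0.999$, therefore,

$$\|QRS\|_F^2\ge\mathrm{top}_k(RS)-2\cdot2^{-\Lambda/2}\|RS\|_F^2 .$$

This inequality also holds if $RS=0$.

The following two estimates are deterministic, so the dependence of $Q$ on $S$ does not matter:

$$\big|\|QRS\|_F^2-\|QR\|_F^2\big|=|\mathrm{tr}(Q^TQ\Delta)|\le\sqrt{2\ell}\,\|\Delta\|_F,$$

$$\mathrm{top}_k(RS)\ge\mathrm{top}_k(R)-\sqrt k\,\|\Delta\|_F .$$

Combining them with (10) and $\ell=C_0k\Lambda^2$ gives, for an absolute constant $C_1$,

$$\|B_1\|_F^2\ge\mathrm{top}_k(R)-C_1\Lambda2^{-\Lambda/2}\|R\|_F^2 .$$

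Since $\ell\ge2k$, Lemma 1 gives $\|R\|_F^2\le2\|A-A_k\|_F^2$. It also gives $\mathrm{top}_k(A)\le\|B_0\|_F^2+\mathrm{top}_k(R)$. Choose $\Lambda=O(\log(2/\varepsilon))$ with $2C_1\Lambda2^{-\Lambda/2}\le\varepsilon$. Then

$$\|B\|_F^2\ge\mathrm{top}_k(A)-\varepsilon\|A-A_k\|_F^2,$$

which is (4). The space bound was shown in Section IV-D. ∎

### Proof of Theorem 2

Below, $c'$ and $C'$ denote positive absolute constants that do not depend on $C$.

*Step 1: the input.* Put $\alpha=1$ in case (i) and $\alpha=T^{-1/4}$ in case (ii). Let $L=\lfloor\varepsilon^{-1/T}\rfloor\ge2$ and $m=kL^{T-1}$, so that $\varepsilon m\le k/2$.

Choose nested sets $[m]=\mathcal I_1\supset\dots\supset\mathcal I_T$, where $\mathcal I_{t+1}$ is a uniformly random subset of $\mathcal I_t$ of size $|\mathcal I_t|/L$. Then $|\mathcal I_T|=k$. Write $\mathcal I$ for the whole sequence, and $T_i$ for the last $t$ with $i\in\mathcal I_t$.

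Draw independent vectors $x_i,w_{i,1},\dots,w_{i,T}\sim\mathcal N(0,I/d)$ for $i\in[m]$. Round $t$ of the stream presents the rows

$$a_{i,t}=w_{i,t}+\alpha x_i,\qquad i\in\mathcal I_t .$$

There are at most $2m$ rows. In matrix form, $A=W+\alpha JX$, where $X$ has rows $x_i$ and $J$ is the incidence matrix of rows and indices. Note that $\|J\|_2^2=T$. Let $W_*$ be the submatrix of $W$ with rows $w_{i,T_i}$, and put

$$Y=X-\alpha W_* .$$

Fix the coins of the algorithm so that it succeeds with probability at least $2/3$ on this distribution. In case (i), set $P=P_B$. We bound $\mathbb E\|YP\|_F^2$ from above and from below.

*Step 2: a small memory retains little of $Y$.* Condition on $\mathcal I$. Apply Gram–Schmidt, with respect to covariance, to the sequence

$$a_{i,T_i},\ a_{i,T_i-1},\ \dots,\ a_{i,1},\ x_i .$$

This produces independent $\mathcal N(0,I/d)$ vectors $h_{i,T_i},\dots,h_{i,1},h_{i,0}$. Row $i$ of $Y$ is uncorrelated with $a_{i,T_i}$. It is therefore a combination of the $h_{i,t}$ with $t<T_i$, and its squared coefficients sum to $1+\alpha^2\le2$.

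For $0\le t<T$, let $H_t$ have rows $h_{i,t}$, $i\in\mathcal I_{t+1}$. By Cauchy–Schwarz,

$$\|YP\|_F^2\le2\sum_{t=0}^{T-1}\|H_tP\|_F^2. \tag{11}$$

We claim that the mutual information, in bits, satisfies

$$\mathsf I(H_t;P\mid\mathcal I)\le b/L. \tag{12}$$

Given $\mathcal I$, the matrix $H_t$ is independent of the rows $A_{>t}$ presented after round $t$. This settles $t=0$. For $t\ge1$, let $\mathsf M_t$ be the memory after round $t$, and let $\xi_i=(x_i,w_{i,1},\dots,w_{i,T})$. The output is a function of $\mathsf M_t$ and $A_{>t}$, so

$$\mathsf I(H_t;P\mid\mathcal I)\le\mathsf I(H_t;\mathsf M_t\mid A_{>t},\mathcal I)\le\mathsf I\big((\xi_i)_{i\in\mathcal I_{t+1}};\mathsf M_t\mid\mathcal I\big).$$

Fix $\mathcal I_1,\dots,\mathcal I_t$. The later sets are then independent of $(\xi,\mathsf M_t)$. Since the $\xi_i$ are independent, the chain rule bounds the last information, for each value of $\mathcal I_{t+1}$, by

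$$\sum_{i\in\mathcal I_{t+1}}\mathsf I\big(\xi_i;\mathsf M_t\mid(\xi_j)_{j\in\mathcal I_t,\,j<i}\big).$$

The same sum over all $i\in\mathcal I_t$ is at most the entropy of $\mathsf M_t$, hence at most $b$. Each index survives to $\mathcal I_{t+1}$ with probability $1/L$. This proves (12).

For a fixed projector $P_0$ of rank at most $\beta k$, the variable $d\|H_tP_0\|_F^2$ is chi-squared with at most $m\beta k$ degrees of freedom. Thus $\mathbb E\exp(\frac d4\|H_tP_0\|_F^2)\le2^{m\beta k/2}$. Apply the Donsker–Varadhan inequality to the joint law of $(H_t,P)$ and the product of its marginals, conditionally on $\mathcal I$. With (12), it gives

$$\mathbb E\|H_tP\|_F^2\le\frac{4\log2}{d}\Big(\frac bL+\frac{m\beta k}{2}\Big).$$

By (11),

$$\mathbb E\|YP\|_F^2\le\frac{6T}{d}\Big(\frac bL+m\beta k\Big). \tag{13}$$

*Step 3: a correct output retains much of $Y$.* The Gaussian matrix $\Gamma=[W;X]$ has at most $3m$ rows, and $d\ge Cm$. For large $C$, the standard bounds on its singular values [18, Corollary 5.35] give $\|\Gamma\Gamma^T-I\|_2\le0.1$ with probability at least $5/6$. With probability at least $1/2$, this event holds and the algorithm succeeds. Assume both.

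For $i\in\mathcal I_T$, consider the unit vector that is uniform on the $T$ rows with index $i$. These $k$ vectors are orthonormal, and testing $A$ on them from the left gives $\mathrm{top}_k(A)\ge0.9k\alpha^2T$. Also $\varepsilon\|A\|_F^2\le4.4\varepsilon m\le2.2k$.

Let $\Phi=\|B\|_F$ in case (i) and $\Phi=\|AP\|_F$ in case (ii). Correctness implies

$$\Phi^2\ge0.9k\alpha^2T-2.2k. \tag{14}$$

We show next that, in both cases,

$$\Phi\le C'\sqrt{\beta k}+C'\alpha\sqrt T\,\|YP\|_F. \tag{15}$$

In case (ii), write $A=W+\alpha^2JW_*+\alpha JY$. Since $\alpha^2\|J\|_2=1$, each of the first two terms has spectral norm at most $\sqrt{1.1}$. As $P$ has rank at most $\beta k$, (15) follows.

In case (i), the relation $B^TB\preceq A^TA$ gives $B=QA=QW+QJX$ with $\|Q\|_2\le1$, and hence $\|Q\|_F\le\sqrt{\beta k}$. We have $\|XY^T-I\|_2\le0.2$ and

$$QJ\,XY^T=BPY^T-QWY^T .$$

It follows that

$$\|QJ\|_F\le2\|A\|_2\|YP\|_F+2\sqrt{\beta k}\,\|W\|_2\|Y\|_2 .$$

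Here $\|A\|_2=O(\sqrt T)$, and $W$, $X$, $Y$ have spectral norm $O(1)$. Substituting into $\|B\|_F\le\|QW\|_F+\|QJ\|_F\|X\|_2$ gives (15).

*Step 4: conclusion.* In both cases $\alpha^2T\ge\sqrt C\,\beta$. For large $C$, (14) and (15) therefore force $\|YP\|_F^2\ge c'k$. This happens with probability at least $1/2$, so (13) gives

$$\frac{c'k}{2}\le\frac{6Tb}{dL}+\frac{6Tm\beta k}{d}\le\frac{6Tb}{dL}+\frac{3k}{C}.$$

Since $L\ge\varepsilon^{-1/T}/2$, the theorem follows when $C$ is large enough. ∎
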